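# Minimax Rates for Learning Graph ARMA Processes from Incomplete Realizations on Tree-Like Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint power spectral density (JPSD) of a graph ARMA process can be learnt from $L$ complete realizations with error $O(1/\sqrt L)$. We determine what remains of this rate when only $m$ entries are observed on a much larger network. We consider stable and invertible Gaussian models with JPSD between $1/2$ and $2$. The graphs are regular tree-like expanders, such as random regular graphs whose size is a sufficiently large power of $m$. Let $\kappa\ge1$ be the smaller of the AR and MA graph filter degrees. Suppose that the temporal orders satisfy $P\ge2\kappa$ and $Q\ge10\kappa-4$, and that the time length lies between a large constant and a small constant fraction of $m$. Then the minimax root mean square error of the JPSD has exact order $m^{-1/(8\kappa)}$. The lower bound holds for every placement of the entries and extends to learnt linear interpolators. A bounded number of fixed sensors attains the JPSD rate.

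## I. Introduction

Measurements on a large network are rarely available at every node and time instant. Parametric models are attractive in this situation, because a few coefficients describe the correlations over the whole network. One may therefore hope to learn such a model at the usual parametric rate from a small, well-chosen part of the data.

Güneyi, Yaldız, Canbolat and Vural [1] learn graph autoregressive moving average (ARMA) processes from incomplete realizations by fitting the joint power spectral density (JPSD). Their Theorems 1 and 2 bound the JPSD error and the interpolation error by $O(1/\sqrt L)$ for $L$ realizations, with factors that grow with the graph size $N$. Although their method is designed for missing data, these theorems assume complete training realizations.

With complete data and a bounded JPSD, the dependence on $N$ disappears once the JPSD error is averaged over the frequencies. Indeed, each entry of the sample JPSD has variance $O(1/L)$, and projection onto the model at most doubles the error. We ask whether any method retains such a guarantee when most entries are missing.

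In this paper, we show that none does, and we find the rate that replaces it. We work on regular tree-like expanders that are large compared with the total number $m$ of observed entries. The models are Gaussian, stable and invertible, with JPSD in $[1/2,2]$. Let $K,M\ge1$ be their graph filter degrees, let $P,Q$ be their temporal orders, and put $\kappa=\min(K,M)$. If $P\ge2\kappa$, $Q\ge10\kappa-4$, and the time length satisfies $T_0\le T\le m/C_0$ for suitable constants, then the best root mean square error over all estimators and sampling designs is
$$\Theta\big(m^{-1/(8\kappa)}\big).$$
Already for one-hop graph filters, accuracy $\varepsilon$ costs order $\varepsilon^{-8}$ entries. We prove the same lower bound for interpolation and a version for models with a stability margin. We also show that some condition on the temporal orders is necessary.

The lower bound comes from two processes with narrow resonances along the dispersion curve of a graph wave equation. Their local covariances nearly coincide. On a cycle one could separate them using distant nodes, but on an expander no small set of entries contains enough informative distant pairs.

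Section II reviews earlier work and Section III fixes the setting. Section IV constructs the two processes and the estimator. Section V states the results, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

Stationary graph processes, their time-vertex extension and graph ARMA recursions are developed in [2]–[4]. Apart from [1], the closest work is that of Chepuri and Leus [5]. They give rank conditions under which a few nodes identify a graph power spectrum, including MA and AR spectra, and a Cramér–Rao bound for a given graph and sampler. Our results concern the finite-sample risk of the best sampler, uniformly over a class with both AR and MA parts.

The number of entries needed for covariance estimation is studied for Toeplitz matrices in [6], and for covariances that depend on graph distance in [7]. Minimax bounds over sampling strategies for recovering a graph signal appear in [8]. To our knowledge, no earlier work gives the minimax rate over sampling designs for graph ARMA spectra.

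Several of our tools are borrowed:

- Matching the moments of colliding components causes slow rates in mixture estimation [9], [10] and super-resolution [11]. We use the same mechanism with poles.
- Our continued fraction comes from the classical moment problem [12], and substituting a reactance function into it is standard in filter design [13].
- Our count of informative pairs is modelled on Haagerup's inequality [14].
- Our estimator follows the minimum distance principle of [15].

The new steps are the realization of the colliding poles by stable graph recursions of fixed order, an information bound valid for every set of entries, and an inverse inequality with the matching exponent.

## III. Brief Overview of Graph Processes on Regular Graphs

Constants such as $c$, $C$ and $C_0$ are positive and depend only on the degree of the graph and the model orders. The same holds for constants implied by $O(\cdot)$ and $\asymp$. The principal submatrix of $\mathbf B$ on an index set $\mathcal I$ is written $\mathbf B_{\mathcal I}$.

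### A. Graph ARMA Processes

Let $\mathcal G$ be a simple $\Delta$-regular graph with $N$ nodes, $\Delta\ge3$, and adjacency matrix $\mathbf W$. Put $\mathbf S=\mathbf W/\Delta$, with eigenvalues $\xi_1,\dots,\xi_N\in[-1,1]$. Polynomials in $\mathbf S$ are polynomials of the same degree in the Laplacian. The model of [1] is
$$\mathbf x_t=-\sum_{p=1}^Pa_p(\mathbf S)\mathbf x_{t-p}+\sum_{q=0}^Qb_q(\mathbf S)\mathbf n_{t-q},\tag{1}$$
where $\mathbf n_t$ is standard Gaussian white noise. The $a_p$ and $b_q$ are real polynomials of degrees at most $K$ and $M$, respectively. With $a(\xi,z)=1+\sum_pa_p(\xi)z^p$ and $b(\xi,z)=\sum_qb_q(\xi)z^q$, the JPSD is
$$h(\xi,\omega)=\big|b(\xi,e^{-i\omega})/a(\xi,e^{-i\omega})\big|^2.$$
It is even in $\omega$.

As in [1], [3], a realization of length $T$ is a centred Gaussian vector whose covariance $\boldsymbol\Sigma$ is diagonal in the joint Fourier basis:
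$$\mathbb E[\mathbf x_t\mathbf x_{t'}^\intercal]=\frac1T\sum_{\tau=0}^{T-1}h(\mathbf S,\omega_\tau)e^{i\omega_\tau(t-t')},\qquad\omega_\tau=\frac{2\pi\tau}T.\tag{2}$$

For $\delta\ge0$, let $\mathcal H_\delta$ consist of the JPSDs of the models that satisfy the following for every $\xi\in[-1,1]$:

- $a(\xi,z)\ne0$ for $|z|\le1+\delta$ (stability with margin $\delta$);
- $b(\xi,z)\ne0$ for $|z|\le1$ (invertibility);
- $1/2\le h(\xi,\omega)\le2$ for all $\omega$.

We write $\mathcal H=\mathcal H_0$.

### B. Incomplete Realizations

A *design with budget $m$* reads sets $\mathcal I^1,\mathcal I^2,\dots$ of node-time pairs from independent realizations, with $\sum_l|\mathcal I^l|\le m$. The set $\mathcal I^l$ may depend on the graph, on independent randomness and on the values seen in earlier realizations. The minimax risk is
$$\mathcal R_m(\mathcal H_\delta)=\inf_{\text{design},\,h^\star}\ \sup_{h\in\mathcal H_\delta}\mathbb E\|h^\star-h\|_{\rm av}^2,\qquad\|f\|_{\rm av}^2=\frac1{NT}\sum_{n,\tau}f(\xi_n,\omega_\tau)^2.\tag{3}$$
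The estimate $h^\star$ need not be an ARMA spectrum.

### C. Non-Backtracking Walks

Put $\beta=\Delta-1$ and $\varrho=2\sqrt\beta/\Delta<1$. Let $(\mathbf A_\ell)_{vv'}$ count the non-backtracking walks of length $\ell$ from $v$ to $v'$. The standard recursion for these matrices gives
$$\sum_{\ell\ge0}y^\ell\mathbf A_\ell=(1-y^2)\big((1+\beta y^2)\mathbf I-y\Delta\mathbf S\big)^{-1}.\tag{4}$$
For $\operatorname{Im}\zeta>0$, define $u$ by $\zeta=\frac\varrho2(u+1/u)$ and $|u|<1$. Taking $y=u/\sqrt\beta$ shows that, for large $|\zeta|$,
$$\mathbf R(\zeta):=(\zeta\mathbf I-\mathbf S)^{-1}=\sum_{\ell\ge0}F_\ell(\zeta)\mathbf A_\ell,\qquad F_\ell(\zeta)=\frac{\Delta\,(u/\sqrt\beta)^{\ell+1}}{1-u^2/\beta}.\tag{5}$$
On the infinite regular tree, (5) holds entrywise throughout the upper half-plane. Moreover $F_0(\zeta)=\int(\zeta-\xi)^{-1}d\mu$, where $\mu$ is the Kesten–McKay law
$$d\mu(\xi)=\frac\Delta{2\pi}\frac{\sqrt{\varrho^2-\xi^2}}{1-\xi^2}\,d\xi,\qquad|\xi|\le\varrho.\tag{6}$$
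On $\mathcal G$, define $\mu_v$ by $\int f\,d\mu_v=f(\mathbf S)_{vv}$. The average $\mu_{\mathcal G}$ of these measures is the eigenvalue distribution of $\mathbf S$.

## IV. Proposed Hard Instance and Estimator

### A. A Family of Resonant Processes

Fix an integer $k\ge1$, a small width $w>0$ and a parameter $\gamma\in[0,1]$. Put
$$s=\frac{1-\xi z+z^2}{w(1-z^2)},\qquad\chi=\gamma\,\frac{1-z}{1+z}.\tag{7}$$
Define $p_0=1$, $p_1=s+\chi$, $p_{j+1}=sp_j+p_{j-1}$, and
$$D_\gamma=p_k+p_{k-1},\qquad Y_\gamma=p_{k-1}/D_\gamma.\tag{8}$$
Thus $Y_\gamma$ is a continued fraction of depth $k$, and $\gamma$ enters only at its last level. Our spectra are
$$h_\gamma=|1+\phi Y_\gamma|^2\Big|_{z=e^{-i\omega}},\qquad\phi(z)=\frac14\left(\frac{(1+z^2)^2-\varrho^2z^2}4\right)^{2k-1}.\tag{9}$$
They differ appreciably from $1$ only within distance $O(w)$ of the curve $\xi=2\cos\omega$. The factor $\phi$ suppresses the resonance where this curve meets the spectral edges $\pm\varrho$, at which $F_\ell$ is singular.

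### B. Estimation from One Neighbourhood

Let $J=4K+2M+1$ and $C_0=\Delta^{J+1}$. Choose a node $v$. Read its ball of radius $J$, which has at most $C_0$ nodes, at all times in $L=\lfloor m/(C_0T)\rfloor$ realizations. Let $\hat{\mathbf x}^l_\tau$ be the unitary temporal DFT of realization $l$. For $0\le j\le J$, compute
$$\tilde\alpha_j(\omega_\tau)=\frac1L\sum_{l=1}^L\operatorname{Re}\Big[(\mathbf S^j\hat{\mathbf x}_\tau^l)_v\,\overline{(\hat{\mathbf x}_\tau^l)_v}\Big].\tag{10}$$
We compare these statistics with the moments $\alpha^h_j(\omega)=\int\xi^jh(\xi,\omega)\,d\mu$ in the seminorm
$$\|\alpha\|_*=\max_{j\le J}\ \max_{0\le\omega\le\pi}\Big|\frac1T\sum_{\omega_\tau\le\omega}\alpha_j(\omega_\tau)\Big|.\tag{11}$$
The estimate $h^\star\in\mathcal H$ minimizes $\|\tilde\alpha-\alpha^h\|_*$ to within $m^{-1/2}$. For measurability, we take the first such element of a countable uniformly dense subset of $\mathcal H$.

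## V. Sample Complexity Analysis for Incomplete Realizations

We use the following notion of a tree-like expander.

**Assumption 1.** *We have $N\ge m^2$, and there is an integer $r\le\log_\beta N$ such that:*

1. *The eigenvalue $1$ of $\mathbf S$ is simple, and all others have modulus at most $(1+\varrho)/2$.*
2. *The entries of $\mathbf A_\ell$ are at most $2$ for $\ell\le r$. All but $N/m$ nodes are clean, meaning that $(\mathbf A_\ell)_{vv}=0$ for $1\le\ell\le r$.*
3. *If $|\zeta|\le3$ and $\operatorname{Im}\zeta\ge1/m$, the entries of $\mathbf R(\zeta)-\sum_{\ell\le r}F_\ell(\zeta)\mathbf A_\ell$ have modulus at most $1/m$.*

Appendix A verifies the assumption directly for non-bipartite Ramanujan graphs of girth at least $Cm\log m$. Using the local law of Huang and Yau [16], it also shows that a random $\Delta$-regular graph satisfies the assumption for all $m\le N^c$, with probability tending to one.

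We first check that the spectra (9) belong to the model class.

**Lemma 1.** *Let $K,M\ge k$, $P\ge2k$ and $Q\ge10k-4$. There are $c_0,w_0>0$ such that $h_\gamma\in\mathcal H_{c_0w}$ for all $0<w\le w_0$ and $\gamma\in[0,1]$.*

The proof is in Appendix B. The next lemma compares the distance between two of these spectra with what a set of entries can reveal. Let $\boldsymbol\Sigma_\gamma$ be the covariance associated with $h_\gamma$.

**Lemma 2.** *There are $T_0,m_0$ and a choice of $w_0$ with the following property. Suppose that Assumption 1 holds, $T\ge T_0$, $m\ge m_0$ and $m^{-1/(4k)}\le w\le w_0$. Then*
$$\|h_0-h_\gamma\|_{\rm av}^2\ge c\gamma^2w,\tag{12}$$
*while every set $\mathcal I$ of at most $m$ node-time pairs satisfies*
$$\|(\boldsymbol\Sigma_0-\boldsymbol\Sigma_\gamma)_{\mathcal I}\|_F^2\le C\gamma^2w^{4k}|\mathcal I|.\tag{13}$$

For a complete realization, the squared Frobenius distance per entry equals the left side of (12). A small set of entries thus carries at most a fraction $O(w^{4k-1})$ of its proportional share of the information, wherever it is placed. This gives our first main result.

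**Theorem 1.** *Let $k\ge1$, $K,M\ge k$, $P\ge2k$ and $Q\ge10k-4$. Suppose that Assumption 1 holds, $T\ge T_0$ and $m\ge m_0$. Then $\mathcal R_m(\mathcal H)\ge c\,m^{-1/(4k)}$. More generally, there is $\delta_0>0$ such that for $0<\delta\le\delta_0$,*
$$\mathcal R_m(\mathcal H_\delta)\ge c\,\min\Big\{m^{-1/(4k)},\ \frac1{\delta^{4k-1}m}\Big\}.\tag{14}$$

Lemma 2 and Theorem 1 are proved in Appendix C. By (14), the difficulty persists when the poles stay away from the unit circle. A bound of order $1/m$ on $\mathcal H_\delta$, uniform in the graph size, must have a constant at least of order $\delta^{1-4k}$.

The upper bound rests on a pointwise inverse inequality.

**Lemma 3.** *Let $h,h'\in\mathcal H$ have AR polynomials $a,a'$, and fix $\omega$. Put $\eta=\max_{j\le J}|\alpha_j^h(\omega)-\alpha_j^{h'}(\omega)|$ and $V(\xi)=|(aa')(\xi,e^{-i\omega})|$. Then, for $|\xi|<\varrho$,*
$$|h(\xi,\omega)-h'(\xi,\omega)|\le\frac{C\eta}{\sqrt{\varrho^2-\xi^2}}\cdot\frac{\max_{[-\varrho,\varrho]}V}{V(\xi)}.\tag{15}$$

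The difference $h-h'$ has denominator $V^2$, but only the first power of $V$ appears in (15). This is what makes the exponents match.

**Theorem 2.** *Let $\kappa=\min(K,M)\ge1$ and $\nu=\min(P,Q)\ge1$. Suppose that Assumption 1 holds and $m\ge C_0T$. The estimator of Section IV-B, centred at any clean node, satisfies*
$$\sup_{h\in\mathcal H}\mathbb E\|h^\star-h\|_{\rm av}^2\le C\min\Big\{m^{-1/(4\kappa)},\ m^{-1/(4\nu+2)}+\frac1T\Big\}.\tag{16}$$
*If also $P\ge2\kappa$, $Q\ge10\kappa-4$, $T\ge T_0$ and $m\ge m_0$, then*
$$\mathcal R_m(\mathcal H)\asymp m^{-1/(4\kappa)}.$$

Lemma 3 and Theorem 2 are proved in Appendix D. In the matching regime, no design improves on one fixed neighbourhood by more than a constant factor.

Outside that regime, the theorems still determine the exponent up to a constant factor for long realizations. Let $n=\min(P,K,Q,M)\ge6$, let $m$ be large, and let $m^{1/6}\le T\le m/C_0$. Taking $k=\lfloor(n+4)/10\rfloor\ge n/15$ in Theorem 1 gives
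$$c\,m^{-15/(4n)}\le\mathcal R_m(\mathcal H)\le C\,m^{-1/(4n+2)}.$$

The slow rate depends on the topology. On a cycle, read $R=\lfloor\sqrt{m/T}\rfloor$ consecutive nodes in $R$ realizations, where $1\le R\le N/2$, and average the periodograms. The variance is $O(1/R)$. The squared bias is also $O(1/R)$, since $h(\cdot,\omega)$ has bounded variation and so its $j$-th spatial Fourier coefficient is $O(1/|j|)$. The risk is therefore $O(\sqrt{T/m})$, with an exponent independent of the orders.

We finally turn to interpolation, the subject of Theorem 2 in [1]. Hide one uniformly random entry of an independent test realization, and let $z^0$ be its MMSE estimate under the true model. A *learnt linear interpolator* $z^\star$ is a linear combination of the other test entries, with weights determined by the hidden position and the training data. The plug-in rule of [1] is an example.

**Theorem 3.** *Under the hypotheses of Theorem 1, every linear interpolator learnt from a design with budget $m$ satisfies*
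$$\sup_{h\in\mathcal H}\mathbb E|z^\star-z^0|^2\ge c\,m^{-1/(4k)}.$$

The proof is in Appendix E.

## VI. Conclusion

On large tree-like expanders, and under the conditions on $P$, $Q$ and $T$ in Theorem 2, the minimax root mean square error for bounded graph ARMA spectra from $m$ entries has order $m^{-1/(8\min(K,M))}$. This does not contradict [1]. It shows that the $1/\sqrt L$ rates proved there for complete realizations cannot be extended to sparsely observed ones uniformly in the graph size.

Three questions remain open: the exact exponent for small temporal orders, the smallest graph size at which the slow rate appears, and the effect of adaptive sampling within a single realization.

## Appendix A: Existence and Spectra of Graphs Satisfying Assumption 1

*Large girth.* Suppose that item 1 holds and that the girth $g$ is at least $Cm\log m$, with $m\ge2$. The non-bipartite Ramanujan graphs of [17] provide examples. Take $r=\lfloor(g-1)/2\rfloor$. For $\ell\le r$, the matrix $\mathbf A_\ell$ is the indicator of distance $\ell$. Hence item 2 holds and $N\ge\beta^r\ge m^2$.

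Fix $\zeta$ as in item 3. The function $(\zeta-\xi)^{-1}$ is analytic and bounded by $2m$ within distance $1/(2m)$ of $[-1,1]$. By Bernstein's approximation theorem, some polynomial $f$ of degree $O(m\log m)\le r$ approximates it on $[-1,1]$ within $1/(2m)$. We have $f(\mathbf S)=\sum_{\ell\le r}f_\ell\mathbf A_\ell$, with the same coefficients as on the infinite tree. The spectral theorem on the tree gives $|f_\ell-F_\ell(\zeta)|\le1/(2m)$. On $\mathcal G$ it gives $\|f(\mathbf S)-\mathbf R(\zeta)\|\le1/(2m)$. Item 3 follows.

*Random regular graphs.* Friedman's theorem [18] bounds all nontrivial eigenvalues of $\mathbf S$ in modulus by $\varrho+o(1)$, with probability tending to one. This gives item 1.

We use the following weakened form of the local law in [16]. There are $c_1,c_2\in(0,1/2)$ such that, for $r=\lfloor c_1\log_\beta N\rfloor$, the following hold with probability tending to one:

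- Every ball of radius $4r$ has at most one cycle, and at most $\sqrt N$ of these balls have a cycle.
- For all $v,v'$, all $|\zeta|\le3$ and $\operatorname{Im}\zeta\ge N^{-c_2}$, the entry $\mathbf R(\zeta)_{vv'}$ is within $N^{-c_2}$ of the corresponding entry for the *tree extension*. This is the $\Delta$-regular graph obtained by attaching infinite trees to the $r$-neighbourhood of $\{v,v'\}$.

Each component of the tree extension has at most one cycle. It therefore has at most two non-backtracking walks of any given length between two nodes. So (5) converges there for all $\operatorname{Im}\zeta>0$. Its terms with $\ell\le r$ agree with those of $\mathcal G$, and the remaining terms sum to $O(\beta^{-r/2})$. Items 2 and 3 follow for $m\le N^c$.

*Spectral measures.* Under Assumption 1, let $\mu'$ be $\mu_{\mathcal G}$, or $\mu_v$ for a clean node $v$. We claim that every real rational function $f$ of degree $O(1)$ without poles in $[-1,1]$ satisfies
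$$\Big|\int f\,d\mu'-\int f\,d\mu\Big|\le Cm^{-1/2}\max_{[-1,1]}|f|.\tag{17}$$

Convolve $\mu_v$ and $\mu$ with the Cauchy law of scale $1/m$. By item 3, the resulting densities differ by at most $1/m$ on $[-2,2]$. Both have mass $O(1/m)$ outside this interval, so their distribution functions differ by $O(1/m)$.

The Cauchy variable exceeds $m^{-1/2}$ in modulus with probability $O(m^{-1/2})$, and $\mu$ has bounded density. Hence the distribution functions of $\mu_v$ and $\mu$ differ by $O(m^{-1/2})$. Averaging over the nodes gives the same bound for $\mu_{\mathcal G}$. Since $f$ has $O(1)$ monotone pieces, integration by parts proves (17).

## Appendix B: Proof of Lemma 1

First regard $s$ and $\chi$ as independent variables, and drop the subscript $\gamma$. The polynomial $D$ is monic of degree $k$ in $s$. The ratios $Z_j=p_j/p_{j-1}$ satisfy $Z_1=s+\chi$ and $Z_{j+1}=s+1/Z_j$, and $Y=1/(1+Z_k)$. We record three facts.

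- If $\operatorname{Re}s>0$ and $\operatorname{Re}\chi\ge0$, then every $\operatorname{Re}Z_j>0$. Hence $D\ne0$ and $|Y|\le1$.
- If $s$ and $\chi$ are imaginary, then $p_j\in i^j\mathbb R$. Consecutive $p_j$ cannot both vanish. Hence $D\ne0$ and $|Y|^2=\operatorname{Re}Y$.
- If $|s|\ge3+|\chi|$, then every $|Z_j|\ge2$. Hence $D\ne0$.

By compactness and continuity of roots, there is $c_*>0$ such that
$$|\chi|\le3,\quad|\operatorname{Re}\chi|\le c_*,\quad D=0\quad\Longrightarrow\quad\operatorname{Re}s\le-c_*,\quad|s|\le6.\tag{18}$$

Now substitute (7) and put $\tilde a=(w(1-z^2))^kD$. Both $w(1-z^2)s$ and $w(1-z^2)\chi=w\gamma(1-z)^2$ are polynomials of degree at most two in $z$. Therefore $\tilde a$ and $\tilde aY$ are real polynomials of degree at most $k$ in $\xi$ and $2k$ in $z$. The value $\tilde a(\xi,0)$ is positive and independent of $\xi$. Set
$$a=\tilde a/\tilde a(\xi,0),\qquad b=a\,(1+\phi Y).$$
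Since $\deg\phi=8k-4$, these polynomials have the required orders.

For stability, write $\xi=2\cos\theta$ with $|\cos\theta|\le1/2$. Then
$$\frac1{ws}=\frac12\left(\frac{1+ze^{i\theta}}{1-ze^{i\theta}}+\frac{1+ze^{-i\theta}}{1-ze^{-i\theta}}\right).$$
For $|z|<1$ we thus have $\operatorname{Re}s>0$ and $\operatorname{Re}\chi\ge0$, so $a\ne0$ and $|Y|\le1$.

Suppose next that $a=0$ at a point with $1\le|z|\le1+c_0w$. Coefficientwise, $\tilde a=(1-\xi z+z^2)^k+O(w)$. For small $w_0$, the point $z_0=z/|z|$ is therefore close to $e^{\pm i\theta}$, and $|\operatorname{Re}z_0|\le3/4$. At $z_0$, both $s$ and $\chi$ are imaginary and $|\chi|\le\sqrt7$. Nearby, their derivatives in $z$ are $O(1/w)$ and $O(1)$. At $z$ we get $|\chi|\le3$ and $|\operatorname{Re}s|,|\operatorname{Re}\chi|\le Cc_0$. This contradicts (18) if $c_0$ is small.

Finally, on the unit circle,
$$|\phi|=\tfrac14\big|\cos^2\omega-\varrho^2/4\big|^{2k-1}\le\tfrac14.\tag{19}$$
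Thus $|\phi Y|\le1/4$ on the closed disc. It follows that $b\ne0$ there and that $9/16\le h_\gamma\le25/16$. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 1

Put $g=h_0-h_\gamma$, with $\gamma>0$. By evenness and continuity, it suffices to derive formulas for $0<\omega<\pi$. There
$$s=\frac{i(\xi-2\cos\omega)}{2w\sin\omega},\qquad\chi=i\gamma\tan\frac\omega2.$$

**Step 1: The difference of the spectra.** Since $|Y|^2=\operatorname{Re}Y$, we have $h_\gamma=1+\operatorname{Re}(\psi Y_\gamma)$, where $\psi=2\phi+|\phi|^2$ and $|\phi|\le|\psi|\le3|\phi|$. Use superscripts for the value of $\gamma$. The expression $p^0_{j-1}p^\gamma_j-p^\gamma_{j-1}p^0_j$ equals $\chi$ at $j=1$ and changes sign at each step of the recursion. Hence
$$g=(-1)^{k-1}\operatorname{Re}\frac{\psi\chi}{D_0D_\gamma}.\tag{20}$$

Suppose that $|\xi-2\cos\omega|\ge20w$. Then $|s|\ge10/\sin\omega$, whereas $|\chi|\le2\gamma/\sin\omega$. All roots of $D_0D_\gamma$ therefore have modulus at most $|s|/2$. So $|D_0D_\gamma|\ge(|s|/2)^{2k}$, and
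$$|g(\xi,\omega)|\le C\gamma\left(\frac w{|\xi-2\cos\omega|}\right)^{2k}.\tag{21}$$

**Step 2: Proof of (12).** Consider the frequencies with $|2\cos\omega|\le\varrho/2$. They form at least a constant fraction of the grid when $T\ge T_0$, and $\psi\ne0$ on them.

Write $s=iy$. By (18) and (20), $g/\gamma$ is the real part of a nonconstant rational function of $y$ whose poles lie in one open half-plane. It is not identically zero, because the conjugate function has its poles in the other half-plane. This remains true in the limit $\gamma=0$. Compactness in $(\gamma,\omega)$ gives
$$\int_{-1}^1g^2\,dy\ge c\gamma^2,\qquad\sup_{y\in\mathbb R}|g|\le C\gamma.$$
For small $w_0$, the range $|y|\le1$ corresponds to an interval in $[-3\varrho/4,3\varrho/4]$, and $d\xi\asymp w\,dy$. Thus $\int g^2d\mu\ge c\gamma^2w$. By (17), replacing $\mu$ by $\mu_{\mathcal G}$ costs $O(\gamma^2m^{-1/2})$. Since $w\ge m^{-1/4}$, (12) follows for large $m$.

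**Step 3: Expansion in walks.** Call $\omega$ *central* if $|\cos\omega|\le3/4$. At a central frequency, (19) and (20) give
$$g(\xi,\omega)=\operatorname{Re}\frac\sigma{\prod_{j=1}^{2k}(\zeta_j-\xi)},\qquad|\sigma|\le C\gamma w^{2k}\,|4\cos^2\omega-\varrho^2|^{2k-1}.$$
Here $\zeta_j=2\cos\omega-2iws_j\sin\omega$, and the $s_j$ are the roots of $D_0D_\gamma$. By (18), every $\zeta$ in the convex hull of the $\zeta_j$ satisfies $\operatorname{Im}\zeta\ge cw$ and $|\zeta-2\cos\omega|\le Cw$. On this hull, therefore,
$$|4\cos^2\omega-\varrho^2|\le C|\zeta^2-\varrho^2|.\tag{22}$$

In terms of a divided difference of the resolvent,
$$g(\mathbf S,\omega)=-\operatorname{Re}\big(\sigma\,\mathbf R[\zeta_1,\dots,\zeta_{2k}]\big).$$
By the Hermite–Genocchi formula, such a divided difference of an analytic function is bounded by the maximum of its derivative of order $2k-1$ on the hull.

For $|u|<1$ and $j\le2k-1$, we have $|\partial_u^jF_\ell|\le C(\ell+1)^j\beta^{-\ell/2}$. Also,
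$$\partial_\zeta=\frac{2u^2}{\varrho(u^2-1)}\partial_u,\qquad|1-u^2|^2=\frac{4|u|^2}{\varrho^2}|\zeta^2-\varrho^2|,$$
and $|u|\ge c$ when $|\zeta|\le3$. Each application of $\partial_\zeta$ adds at most two powers of $u^2-1$ to the denominator. Hence
$$|F_\ell^{(2k-1)}(\zeta)|\le C(\ell+1)^{2k-1}\beta^{-\ell/2}\,|\zeta^2-\varrho^2|^{-(2k-1)}.$$
By (22), the last factor is cancelled by the corresponding factor in $\sigma$.

For the remainder in item 3 of Assumption 1, Cauchy's estimate on discs of radius $cw/2$ bounds the same derivative by $Cw^{1-2k}/m$. We conclude that
$$g(\mathbf S,\omega)=\sum_{\ell\le r}g_\ell(\omega)\mathbf A_\ell+\mathbf E(\omega),\qquad|g_\ell(\omega)|\le\bar g_\ell:=C\gamma w^{2k}(\ell+1)^{2k-1}\beta^{-\ell/2},\tag{23}$$
where the entries of $\mathbf E(\omega)$ are $O(\gamma w/m)$.

**Step 4: Proof of (13).** Insert $g$ into (2) and split the resulting matrix into three parts.

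The non-central frequencies have $|\xi-2\cos\omega|\ge1/2$ on $[-1,1]$. By (21), with $w_0\le1/40$, they contribute a matrix of operator norm $O(\gamma w^{2k})$. Its restriction to $\mathcal I$ has Frobenius norm $O(\gamma w^{2k}\sqrt{|\mathcal I|})$.

The remainder $\mathbf E$ contributes Frobenius norm $O(\gamma|\mathcal I|/m)$. This obeys the same bound, because $|\mathcal I|\le m$ and $m^{-1/2}\le w^{2k}$.

What is left is $\sum_{\ell\le r}\mathbf C_\ell\otimes\mathbf A_\ell$. Here $\mathbf C_\ell$ is the real symmetric circulant with eigenvalues $g_\ell(\omega_\tau)$ at the central frequencies and zero elsewhere.

For $|\xi|\le(1+\varrho)/2$, the polynomial $1-\Delta\xi y+\beta y^2$ has no zero in $|y|\le1/\beta$. Indeed, non-real zeros have modulus $\beta^{-1/2}$, and a real zero in that disc would force $|\xi|\ge1$. By (4), compactness and Cauchy's estimate, there is $\vartheta<1$ such that $\mathbf A_\ell$ has norm at most $C(\vartheta\beta)^\ell$ on the complement of the constant vector. Its eigenvalue on the constant vector is at most $2\beta^\ell$.

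Let $\mathbf B_\ell$ be the entrywise square of $\mathbf C_\ell$. By Parseval's identity its row sums are at most $\bar g_\ell^2$, and so are its entries and its operator norm. The entries of $\mathbf A_\ell$ lie in $[0,2]$. Separating the constant eigenvector of $\mathbf A_\ell$ gives
$$\|(\mathbf C_\ell\otimes\mathbf A_\ell)_{\mathcal I}\|_F^2\le2\,\mathbf 1_{\mathcal I}^\intercal(\mathbf B_\ell\otimes\mathbf A_\ell)\mathbf 1_{\mathcal I}\le C\bar g_\ell^2\beta^\ell\Big(\vartheta^\ell|\mathcal I|+\frac{|\mathcal I|^2}N\Big).$$
Since $|\mathcal I|\le\sqrt N$, the sum of these Frobenius norms is at most
$$C\gamma w^{2k}\sqrt{|\mathcal I|}\ \sum_{\ell\le r}(\ell+1)^{2k-1}\big(\vartheta^{\ell/2}+N^{-1/4}\big).$$
The last sum is $O(1)$ because $r\le\log_\beta N$. This proves Lemma 2. ∎

**Proof of Theorem 1.** Let $0\le\delta\le\delta_0:=c_0w_0$ and $w=\max\{m^{-1/(4k)},\delta/c_0\}$. By Lemma 1, both $h_0$ and $h_\gamma$ lie in $\mathcal H_\delta$.

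For centred Gaussian laws with covariance eigenvalues in $[1/2,2]$, the Kullback–Leibler divergence is at most a constant times the squared Frobenius distance of the covariances. Condition on the earlier realizations, apply (13) to each $\mathcal I^l$, and use the chain rule. The divergence between the two laws of all observations is then at most $C\gamma^2w^{4k}m$.

Choose $\gamma^2=c_3/(mw^{4k})$, with $c_3\le1$ so small that this divergence is at most $1/2$. Then $\gamma\le1$, and Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point inequality and (12) give
$$\mathcal R_m(\mathcal H_\delta)\ge c\gamma^2w\ge\frac{c'}{m\,w^{4k-1}},$$
which proves both claims. ∎

## Appendix D: Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Put $\xi=\varrho\cos\theta$ and
$$f(\theta)=\frac{(h-h')(\xi,\omega)\,\sin\theta}{1-\xi^2}.$$
This function is real and odd. By (6), its $j$-th Fourier coefficient is a constant multiple of $\int(h-h')U_{j-1}(\xi/\varrho)\,d\mu$, where $U_{j-1}$ is the Chebyshev polynomial of the second kind. The coefficients with $1\le j\le J+1$ are therefore $O(\eta)$.

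The function $V^2(1-\xi^2)$ is a positive trigonometric polynomial of degree at most $4K+2$. By the Fejér–Riesz theorem, it is a constant multiple of $|G(e^{i\theta})|^2$. Here $G$ is a polynomial of degree at most $4K+2$, with $G(0)=1$ and no zero in the closed unit disc. In particular, its coefficients are at most $2^{4K+2}$ in modulus. We can write $f=B/|G|^2$, where $B$ is a trigonometric polynomial of degree at most $2K+2M+1$.

Let $f_+$ be the part of $f$ with positive frequencies, so that $f=f_++\overline{f_+}$. Then
$$Gf_+=B/\overline G-G\,\overline{f_+}.$$
The left side has only positive frequencies. The right side has none above $J+1$, because $1/\overline G$ has no positive frequencies. Thus $Gf_+$ is a polynomial of degree at most $J+1$.

Its coefficients involve only those of $G$ and the first $J+1$ coefficients of $f_+$, so they are $O(\eta)$. Hence $|f|\le C\eta/|G|$. Finally, $\max|G|\ge|G(0)|=1$ implies $|G|\ge\sqrt{1-\varrho^2}\,V/\max V$. This gives (15). ∎

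**Proof of Theorem 2.** Write $\langle\cdot\rangle$ for the average over $\omega_\tau$. Apply Lemma 3 to the true JPSD $h$ and to $h'=h^\star$. Put $g=h-h^\star$, and let $\eta(\omega)$ be their moment discrepancy.

**Step 1: Accuracy of the moments.** The statistic (10) has mean $\int\xi^jh\,d\mu_v$ and variance $O(1/L)$. By (17), this mean is within $O(m^{-1/2})$ of $\alpha_j^h$. By (2), the statistics at distinct frequencies in $[0,\pi]$ are independent. Doob's maximal inequality gives
$$\mathbb E\|\tilde\alpha-\alpha^h\|_*\le C(LT)^{-1/2}+Cm^{-1/2}\le Cm^{-1/2}.$$
By the definition of $h^\star$, the same bound holds for $\mathbb E\|\alpha^{h^\star}-\alpha^h\|_*$.

We claim that $[0,\pi]$ splits into $O(1)$ intervals on each of which $\alpha_j^{h^\star}-\alpha_j^h$ has constant sign. In the proof of Lemma 3, $G$ is uniquely determined by the stated conditions. Likewise, $Gf_+$ is the unique polynomial $U$ of degree at most $J+1$ with $U(0)=0$ and $f=2\operatorname{Re}(U/G)$ on the circle.

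These conditions are first-order formulas over the reals in the model coefficients and $(\cos\omega,\sin\omega)$. By the Tarski–Seidenberg theorem, the Taylor coefficients of $U/G$ are semialgebraic in these variables. So are the moment differences, which are fixed linear combinations of them. The fibres of a semialgebraic family have a uniformly bounded number of connected components [19], which proves the claim.

Summing over the intervals gives $\langle\eta\rangle\le C\|\alpha^{h^\star}-\alpha^h\|_*$, and hence
$$\mathbb E\langle\eta\rangle\le Cm^{-1/2}.\tag{24}$$

**Step 2: The bound in terms of $\kappa$.** Fix $\omega$. Since both JPSDs lie in $[1/2,2]$, we have $|aa'|\asymp|bb'|$. Thus $(V/\max V)^2$ is comparable to a nonnegative polynomial $\Pi(\xi)$ of degree at most $4\kappa$, with maximum $1$ on $[-\varrho,\varrho]$.

By the Remez inequality [20], the subset of this interval where $\Pi\le\varepsilon$ has length at most $C\varepsilon^{1/(4\kappa)}$. Consequently,
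$$\int_{-\varrho}^\varrho\min\{1,\varepsilon/\Pi\}\,d\xi\le C\int_0^1(\varepsilon/y)^{1/(4\kappa)}\,dy\le C\varepsilon^{1/(4\kappa)}.$$
Where $2^{-j-1}<\varrho^2-\xi^2\le2^{-j}$, the density of $\mu$ is $O(2^{-j/2})$, and (15) gives $g^2\le C\min\{1,2^j\eta^2/\Pi\}$. Therefore
$$\int g^2d\mu\le C\sum_{j\ge0}2^{-j/2}(2^j\eta^2)^{1/(4\kappa)}\le C\eta^{1/(2\kappa)}.$$
Jensen's inequality and (24) yield $\mathbb E\langle\int g^2d\mu\rangle\le Cm^{-1/(4\kappa)}$.

**Step 3: The bound in terms of $\nu$.** Fix $\xi$. Stability gives $aa'=\prod_{j=1}^{2P}(1-z_jz)$ with $|z_j|<1$, so $V\le4^P$. If $V<\varepsilon$, some factor has modulus below $\varepsilon^{1/(2P)}$. This happens for a fraction $O(\varepsilon^{1/(2P)}+1/T)$ of the grid frequencies.

The same argument applies to $bb'$ with $Q$ in place of $P$. Its constant term has modulus in $[1/2,2]$, by the maximum principle for the two transfer functions and their reciprocals. The fraction is therefore $O(\varepsilon^{1/(2\nu)}+1/T)$.

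Where $V\ge\varepsilon$, we use $g^2\le2|g|$ and (15). Together with (24), this gives
$$\mathbb E\Big\langle\int g^2d\mu\Big\rangle\le C\Big(\varepsilon^{1/(2\nu)}+\frac1T+\frac{m^{-1/2}}\varepsilon\Big).$$
The choice $\varepsilon=m^{-\nu/(2\nu+1)}$ bounds this by $C(m^{-1/(4\nu+2)}+1/T)$.

By (17), passing from $\mu$ to $\mu_{\mathcal G}$ in Steps 2 and 3 adds $O(m^{-1/2})$. This proves (16). The last assertion follows from Theorem 1 with $k=\kappa$. ∎

## Appendix E: Proof of Theorem 3

Use the two processes from the proof of Theorem 1 with $\delta=0$. Then $w=m^{-1/(4k)}$ and $\gamma$ is a constant. Let $\boldsymbol\Omega$ and $\boldsymbol\Omega'$ be their inverse covariances.

For a hidden position $j$, the oracle weights are $\mathbf q_j=\mathbf e_j-\boldsymbol\Omega\mathbf e_j/\Omega_{jj}$, and similarly $\mathbf q_j'$. All eigenvalues of $\boldsymbol\Omega$ and $\boldsymbol\Omega'$ lie in $[1/2,2]$, so
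$$\|(\boldsymbol\Omega-\boldsymbol\Omega')\mathbf e_j\|\le2\|\mathbf q_j-\mathbf q_j'\|+4|\Omega_{jj}-\Omega_{jj}'|.$$
The mean square over $j$ of the left side is $\|1/h_0-1/h_\gamma\|_{\rm av}^2$, which is at least $cw$ by (12).

By (21) and boundedness, $\int|h_0-h_\gamma|\,d\mu\le Cw$ at every frequency. Applying (17) to $1/h_0-1/h_\gamma$ then gives $|\Omega_{jj}-\Omega_{jj}'|\le Cw$ at clean nodes. The other nodes form a fraction at most $1/m$. For large $m$, it follows that
$$\frac1{NT}\sum_j\|\mathbf q_j-\mathbf q_j'\|^2\ge cw-Cw^2-\frac Cm\ge c'w.$$

The test realization is independent of the training data and has covariance at least $\mathbf I/2$. An interpolator with weights $\mathbf q_j^\star$ therefore has
$$\mathbb E|z^\star-z^0|^2\ge\frac1{2NT}\sum_j\mathbb E\|\mathbf q_j^\star-\mathbf q_j\|^2$$
under the first model, and likewise under the second. The two laws of the training data are within total variation distance $1/2$, so Le Cam's inequality completes the proof. ∎
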